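# Fixing One Mini-batch Sequence for Analytic Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one sequence of mini-batches, computed before any model is chosen, can provably beat a random sequence in any input dimension. We consider $n$ bounded inputs with finitely many classes, and models with a linear first layer and an analytic loss. The first-layer weights must lie in an ellipsoid determined by the data, as those of gradient descent do when that layer starts at zero.

For all such models and all batch sizes $b$ at once, every mini-batch of our sequence has gradient error $O(\log n/b)$, measured by its effect on predictions. A random mini-batch has error of order $b^{-1/2}$. The constant is linear in the number of classes and in the gradient bound. It is exponential in the squared ratio of the weight radius to the radius of analyticity, and has no further dependence on dimension, width or depth.

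As a result, stochastic gradient descent with small step size $\eta$ stays within $O(\eta\log n/b)$ of full-batch gradient descent over a bounded horizon. On ridge-regularized, smooth, convex analytic losses, its predictions converge at rate $O(\log n/t)$. These results extend to Gevrey classes of order below $3/2$, and we prove that they fail for every order above $3/2$.

## 1 INTRODUCTION

Large training sets are often written to disk in one order and then read sequentially, across many epochs, models and hyperparameter settings. This order is usually a random shuffle. Wang et al. (2019) proposed to design it instead, so that mini-batches and consecutive groups of mini-batches are representative of the data. Their sequences, built by hierarchical submodular partitioning, outperformed typical random sequences on CIFAR-100 and ImageNet. Their theorems, however, concern the partitioning objective and do not address the trained model.

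A theory of such sequences should provide three things. The sequence should be computable without gradients, since it is to be reused for models that are not yet known. It should improve on the $b^{-1/2}$ error of a random mini-batch. Finally, the improvement should survive in high dimension.

These requirements appear to conflict. If the inputs are orthonormal, then for every order some linear model of unit norm has error $\sqrt n/2$ on the sum over the first half of the data. We observe that gradient descent does not reach this model in bounded time from a zero start. Each full-batch step adds to the first layer a bounded average of the inputs. The weights therefore stay in an ellipsoid whose squared semi-axes have a bounded sum, whatever the dimension. Over this ellipsoid, one order can serve all analytic models.

In this paper, we make the following contributions for bounded inputs with finitely many classes:

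1. We give a polynomial-time hierarchical partitioning algorithm that uses no gradients. Every window of its output is representative, up to $O(\log n)$ examples, for all analytic models with weights in the ellipsoid (Theorem 1).
2. For such models, convex or not, we show that stochastic gradient descent (SGD) on this sequence tracks the predictions of full-batch gradient descent over a bounded horizon. The error is $O(\eta\log n/b)$ for small steps, while a random order can have error $\sqrt{\eta/b}$ (Theorem 2).
3. For ridge-regularized, smooth, convex analytic losses, including multiclass logistic regression, we prove that predictions converge at rate $O(\log n/t)$. This rate holds already within the first epoch (Theorem 3).
4. We locate the smoothness threshold. All three guarantees hold for Gevrey order $\sigma<3/2$. For $\sigma>3/2$, there are data on which every order has window error $n^{1/2-o(1)}$ for some model, and data on which the convex rate fails as well (Theorem 4).

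The constants grow exponentially with the squared ratio of the weight radius to the radius of analyticity. Theorem 4 shows that this is unavoidable in Theorem 1.

## 2 RELATED WORK

Several methods form mini-batches without gradients. Zhang et al. (2017) use determinantal point processes. For these processes, Bardenet et al. (2021) prove a standard error of $b^{-1/2-1/(2d)}$ in dimension $d$, and Tran et al. (2026) improve this to $b^{-1/2-1/d}$. They need far less smoothness than we do, but their gain vanishes as $d$ grows. Dimension-free sampling bounds for regularized classification (Alishahi et al., 2026) retain the Monte Carlo dependence on accuracy.

The closest result is that of Karnin and Liberty (2019). They obtain coresets of size $b$ and error $O(\sqrt d/b)$ for analytic functions of one inner product, provided the weight norm is within the radius of convergence of a single power series. We take from them the idea of balancing all tensor powers of the inputs at once. By restricting to the weights that training reaches, we remove the factor $\sqrt d$. We also allow any weight radius and any first-layer width, and we control all windows of one sequence.

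A second line of work orders examples using gradients. Lu et al. (2022a) relate convergence to sums over windows. GraB (Lu et al., 2022b) balances these sums by reordering after each epoch, and Cha et al. (2023) prove lower bounds that match its rate in $n$ and in the number of epochs. GraB's bounds depend on the dimension, which Carrell et al. (2025) replace by an approximate rank of the gradients. These methods cover general smooth losses, but their order belongs to one training run. Ours is computed once and has no rank assumption, and its guarantee concerns predictions rather than Euclidean distance between parameters.

Our proofs use several known tools. Signs come from the Gram–Schmidt walk (Bansal et al., 2018), applied to a kernel as in experimental design and thinning (Harshaw et al., 2024; Dwivedi and Mackey, 2024). Turning balanced signs into an order is standard (Harvey and Samadi, 2014). Dimension-free balancing in an ellipsoidal norm goes back to Banaszczyk (1990), and Charikar et al. (2024) combine balancing with a partition of space. Our summation of Taylor coefficients is in the spirit of Cohen et al. (2011). Li et al. (2021) use the Fourier spectrum of a low-dimensional cube for a related lower bound.

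## 3 REPRESENTATIVENESS FOR TRAINED MODELS

The data are $(x_i,y_i)$ for $i\in V=\{1,\dots,n\}$, where $n\ge2$, $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and $y_i$ lies in a finite set $Y$. An order $\pi$ of $V$ is repeated periodically. For a vector-valued function $f$ on $V$, define
$$E_t(f)=\sum_{s=1}^t f(\pi_s)-\frac tn\sum_{i\in V}f(i).$$
This is periodic in $t$, and the error of the sum over any window is a difference $E_{t'}(f)-E_t(f)$. Throughout, $C$ and $c$ denote positive absolute constants.

**Models.** A model has parameters $\theta=(W,u)$. Here $W\in\mathbb R^{k\times d}$ is the first layer, and the vector $u$ holds all other weights and biases. Write $U_x\theta=(Wx,u)$ and $U_i=U_{x_i}$. The loss on example $i$ is $\ell(U_i\theta;y_i)$, so its gradient is
$$g_i(\theta)=U_i^*\nabla\ell(U_i\theta;y_i).$$
We write $g_I$ for the average of $g_i$ over a mini-batch $I$, and $\bar g$ for the average over $V$.

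Fix a list $X$ of $N\ge n$ points in the unit ball, consisting of the training inputs and any test inputs. The algorithm does not see the test inputs. The prediction at $x$ depends only on $U_x\theta$, so we measure errors in the seminorm
$$\|\theta\|_X=\max_{x\in X}\|U_x\theta\|\le\|\theta\| .$$

**Definition 1.** *A smooth map $\phi$ between Euclidean spaces is $(\sigma,M,\rho)$-regular on a convex set $\Omega$ if*
$$\|D^m\phi(a)\|\le M(m!)^\sigma\rho^{-m}\qquad\text{for all }a\in\Omega,\ m\ge0.$$
*The norm is the operator norm of a multilinear map. If $\phi$ also depends on a label, we require this for every label.*

The case $\sigma=1$ is analyticity, and larger $\sigma$ gives the Gevrey classes. By Cauchy's estimates, a map that is holomorphic and bounded by $M$ on the complex $\rho$-neighborhood of $\Omega$ is $(1,M,\rho/e)$-regular. For example, the gradient of the softmax cross-entropy is $(1,3,1/e)$-regular everywhere, for any number of classes. Networks with tanh, sigmoid, softplus or GELU activations and this loss have regular gradients on every compact convex set. ReLU networks are not covered.

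**Weights.** Let $\Sigma=\frac1n\sum_i x_ix_i^\top$. Fix a matrix $A\succeq\Sigma/2$ with $\operatorname{tr}A\le1$; the default is $A=\Sigma$. Define
$$\|W\|_A=\min\{\|B\|_F:\ W=BA^{1/2}\},$$
with value $\infty$ if there is no such $B$.

**Lemma 1.** *If $p_1,\dots,p_n\in\mathbb R^k$ have norm at most $G$, then $\|\frac1n\sum_i p_ix_i^\top\|_A\le\sqrt2\,G$.*

*Proof.* Let $\mathbf X$ and $\mathbf P$ have rows $x_i/\sqrt n$ and $p_i/\sqrt n$. Since $\mathbf X^\top\mathbf X\preceq2A$, we can write $\mathbf X=HA^{1/2}$ with $\|H\|_{\rm op}\le\sqrt2$. The matrix in question is $\mathbf P^\top HA^{1/2}$, and $\|\mathbf P^\top H\|_F\le\sqrt2\,G$. ∎

Thus, if $\|\nabla\ell\|\le G$, gradient descent with total step length $T$ moves $W$ by at most $\sqrt2\,GT$ in this norm. A nonzero initialization $W_0$ that is known in advance can also be included. With $\|\cdot\|_*$ the nuclear norm, the choice $A=\Sigma/2+(W_0^\top W_0)^{1/2}/(2\|W_0\|_*)$ gives $\|W_0\|_A\le\sqrt2\|W_0\|_*$.

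Neither norm can be replaced by the Euclidean norm. If the inputs are orthonormal and $n$ is even, every order has $\|E_{n/2}(x)\|=\sqrt n/2$. This is both the window error of some unit-norm linear model and the Euclidean gradient error of the loss $\ell(a)=a$.

## 4 HIERARCHICAL BALANCED PARTITION

We first define a similarity between examples. Let $J=\lceil\log_2n\rceil$. For each level $j=0,\dots,J$ and each class, greedily choose a maximal set of examples whose pairwise distances $\|A^{1/2}(x-x')\|$ exceed $2^{-j}$. Call their inputs *centers*, and let $c_j(i)$ be the nearest center of the class of $i$ in this distance.

A *level-$j$ cell* consists of all examples that share the label, the center $c_j$ and, if $j\ge1$, the center $c_{j-1}$. Put
$$v_j(i)=\tfrac14(I+4^jA)^{1/2}\big(x_i-c_j(i)\big),$$
so that $\|v_j(i)\|^2\le5/16$. Define
$$\operatorname{sim}(i,i')=(1+\langle x_i,x_{i'}\rangle)\sum_{j=0}^J\frac{2^{-j-3}\,\mathbf 1[i,i'\text{ share a level-}j\text{ cell}]}{1-\langle v_j(i),v_j(i')\rangle}. \tag{1}$$
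Section A shows that $\operatorname{sim}(i,i')=\langle\Phi(i),\Phi(i')\rangle$ for vectors with $\|\Phi(i)\|\le1$. Such vectors can be computed by factoring the similarity matrix.

We use the following result (Bansal et al., 2018, Theorem 1.3 of the arXiv version).

**Gram–Schmidt walk.** *Given vectors $z_l$ of norm at most one, a randomized polynomial-time algorithm finds signs $\epsilon_l$ such that $\mathbb E\exp\langle\zeta,\sum_l\epsilon_lz_l\rangle\le e^{20\|\zeta\|^2}$ for every $\zeta$.*

> **Algorithm 1:** Hierarchical Balanced Partition, $\mathrm{Order}(S)$
>
> 1. If $|S|=1$, return its element.
> 2. Start with empty blocks $S',S''$. If $|S|$ is odd, place a uniformly random element of $S$ in $S'$.
> 3. Group the remaining elements arbitrarily into pairs $(i_l,i_l')$.
> 4. Run the Gram–Schmidt walk on the vectors $(\Phi(i_l)-\Phi(i_l'))/2$.
> 5. If $\epsilon_l=1$, place $i_l$ in $S'$ and $i_l'$ in $S''$. Otherwise, do the reverse.
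> 6. Return $\mathrm{Order}(S')$ followed by $\mathrm{Order}(S'')$.

Let $Q$ consist of the constant function $1$ and the functions $i\mapsto\langle x_i,x\rangle$ for $x\in X$. For $0<\delta\le1/2$, put $\Lambda=|Y|\log(N/\delta)$.

**Theorem 1.** *There are finite nondecreasing functions $K_\sigma$, for $1\le\sigma<3/2$, with $K_1(r)\le e^{C(1+r^2)}$ and the following property. For every data set, with probability at least $1-\delta$, the order $\mathrm{Order}(V)$ satisfies*
$$\big\|E_t\big(i\mapsto q(i)\,\phi(Wx_i;y_i)\big)\big\|\le M\,K_\sigma(R/\rho)\,\Lambda. \tag{2}$$
*This holds simultaneously for all $t$, all $q\in Q$, all $\sigma\in[1,3/2)$ and $M,R,\rho>0$, all matrices $W$ of any width with $\|W\|_A\le R$, and all maps $\phi$ that are $(\sigma,M,\rho)$-regular on a convex set containing the points $Wx_i$.*

The proof is in Section A. We call an order *good* if it satisfies this conclusion. The randomness is used only once, to construct the order. The model may then be chosen with full knowledge of it.

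To see the consequence for gradients, note that $U_xU_i^*(p,p')=(\langle x_i,x\rangle p,\,p')$. Applying (2) to the two components of $\phi$ gives
$$\big\|E_t\big(i\mapsto U_i^*\phi(Wx_i;y_i)\big)\big\|_X\le2MK_\sigma(R/\rho)\Lambda. \tag{3}$$
Suppose that $\nabla\ell$ is $(\sigma,G,\rho)$-regular on a convex set containing the points $U_i\theta$, and that $\|W\|_A\le R$. Then every window $I$ of any length $b$ satisfies
$$\|g_I(\theta)-\bar g(\theta)\|_X\le\frac{4GK_\sigma(R/\rho)\Lambda}{b}.$$

The threshold $3/2$ comes from two competing terms. Resolving the ellipsoid at scale $h$ costs a factor $\exp(Ch^{-2})$. Taylor expansion at that scale has error roughly $\exp(-h^{-1/(\sigma-1)})$. The second term wins exactly when $\sigma<3/2$.

## 5 GUARANTEES FOR TRAINING

Fix any batch size $b$, and let $I_t$ consist of positions $bt+1,\dots,b(t+1)$ of the periodic sequence. We first compare SGD with gradient descent from the same starting point:
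$$\theta_{t+1}=\theta_t-\eta_tg_{I_t}(\theta_t),\qquad \bar\theta_{t+1}=\bar\theta_t-\eta_t\bar g(\bar\theta_t),\qquad\theta_0=\bar\theta_0 .$$

**Theorem 2.** *Let the order be good and $1\le\sigma<3/2$. Let the step sizes be positive and nonincreasing, with $\sum_{s<t}\eta_s\le T$, and let $\|W_0\|_A\le R_0$. Suppose that $\nabla\ell$ is $(\sigma,G,\rho)$-regular on a convex set that contains the closed ball of radius $\rho$ around every $U_i\bar\theta_s$ with $s\le t$. Put*
$$L=G/\rho,\qquad R=R_0+2GT+2\rho,\qquad D=2GK_\sigma(4R/\rho)\Lambda .$$
*Then*
$$\max_{s\le t}\|\theta_s-\bar\theta_s\|_X\le(1+LT)e^{LT}\,\frac{D\eta_0}{b},$$
*provided the right side is at most $\rho$.*

The proof is in Section B. No convexity is needed, and the run may last a fraction of an epoch or many epochs.

For comparison, take the loss $\ell=yu$ with balanced labels $y=\pm1$, a constant step $\eta=T/t$, and $bt\le n/2$. A uniformly random order has root mean square error at least $\sqrt{T\eta/(2b)}$ at step $t$. On the same example with $b$ odd, every order has error at least $\eta/b$ after one step. The dependence on $\eta/b$ in Theorem 2 is therefore optimal.

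For convex losses, the horizon and the initialization can be arbitrary.

**Theorem 3.** *Let the order be good and $1\le\sigma<3/2$. Let each $\ell(\cdot\,;y)$ be convex with $L$-Lipschitz gradient, where $L>0$. For $\lambda>0$, let $\theta^*$ minimize*
$$\frac1n\sum_i\ell(U_i\theta;y_i)+\frac\lambda2\|\theta\|^2 .$$
*Suppose that $\nabla\ell$ is $(\sigma,G,\rho)$-regular on a convex set containing the points $U_i\theta^*$. From any $\theta_0$, run*
$$\theta_{t+1}=\theta_t-\eta_t\big(g_{I_t}(\theta_t)+\lambda\theta_t\big),\qquad\eta_t=\frac2{\lambda(t+t_0)},\qquad t_0=2+\frac{2L}\lambda .$$
*Then, with $D=2GK_\sigma(2G/(\lambda\rho))\Lambda$, every $t\ge1$ satisfies*
$$\|\theta_t-\theta^*\|_X\le\Big(\frac{t_0}{t+t_0}\Big)^2\|\theta_0-\theta^*\|+\frac{4t_0D}{\lambda bt}.$$

The proof is in Section C. Independent sampling gives the familiar rate $t^{-1/2}$ for this error.

Consider logistic regression with fixed $\lambda$ and a fixed number of classes, started at zero with $b=1$. After reading $O(\sqrt n\log N)$ examples, SGD has all training and test logits within $n^{-1/2}$ of those of the exact minimizer. This holds in every dimension, and the same order works for every $\lambda$.

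## 6 LIMITS OF FIXED SEQUENCES

We now show that no choice of order removes the smoothness assumption or the exponential constant.

**Theorem 4.** *Take $A=\Sigma$.*

*(a) Let $\sigma>3/2$. For every $n=2^d$ there is a data set with one class such that every order has*
$$|E_{n/2}(i\mapsto\phi(Wx_i))|\ge n^{1/2-o(1)}$$
*for some $W$ with one row and $\|W\|_A\le1$, and some $(\sigma,1,1)$-regular $\phi$.*

*(b) Any function $K_1$ for which orders satisfying (2) always exist has $K_1(r)\ge e^{cr^2}$ for all large $r$.*

*(c) Let $\sigma>3/2$. For infinitely many $n$ there is a data set with $O(\log n)$ classes and the following property. For every order, some loss meets all assumptions of Theorem 3 other than $\sigma<3/2$, with $\lambda=\rho=1$, $L=2$, $G=5$ and $\|\theta^*\|\le1$. For this loss, the iterates of Theorem 3 with $b=1$ satisfy, from every initialization,*
$$\max_{n\le t\le2n}\|\theta_t-\theta^*\|_X\ge n^{-1/2-o(1)} .$$

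The proof is in Section D. With the same constants and $\sigma<3/2$, Theorem 3 gives $O(\log^2n/n)$ on the training inputs from a zero start. Thus crossing $\sigma=3/2$ changes the exponent of the worst-case error from $1$ to at most $1/2$. The hard losses are infinitely differentiable, so no finite number of bounded derivatives suffices either.

## 7 CONCLUSION

We showed that a mini-batch sequence built from the data alone can replace the Monte Carlo rate by a nearly optimal one, for all analytic models whose first layer stays in the data ellipsoid. The exponent does not depend on the dimension, and the smoothness threshold for such a guarantee is Gevrey order $3/2$.

Our worst-case constants are large, and we make no empirical claim. We leave open the boundary case $\sigma=3/2$ and the necessity of the factor $\log N$. It would also be useful to treat large random initializations, and coordinatewise methods such as Adam, whose weights need not stay in the ellipsoid.

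# Supplementary Material

## A PROOF OF THEOREM 1

Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_1,\dots,\lambda_d$. For a level-$j$ cell $Z$ and a multi-index $\alpha\in\mathbb Z_{\ge0}^d$, put
$$\psi_{Z,\alpha}(i)=\mathbf 1[i\in Z]\sqrt{\frac{|\alpha|!}{\alpha!}}\;v_j(i)^\alpha .$$
Let $\Phi(i)$ have one block $2^{-(j+3)/2}\psi_{Z,\alpha}(i)\,(1,x_i)$ for each triple $(j,Z,\alpha)$. The multinomial theorem gives
$$\sum_\alpha\frac{|\alpha|!}{\alpha!}v^\alpha v'^\alpha=\frac1{1-\langle v,v'\rangle}.$$
Hence $\Phi$ has Gram matrix (1), and $\|\Phi(i)\|^2\le\sum_j2^{-j-3}\cdot2\cdot2\le1$. The $n$ vectors $\Phi(i)$ span a finite-dimensional space, so the Gram–Schmidt walk applies to them.

### A.1 Prefixes are subgaussian

**Lemma 2.** *For every $t$ and $\zeta$, we have $\mathbb E\exp\langle\zeta,E_t(\Phi)\rangle\le e^{21J\|\zeta\|^2}$.*

*Proof.* Write $\Phi(S)=\sum_{i\in S}\Phi(i)$. For a block $S$ that is split into $S',S''$, let
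$$\Xi_S=\Phi(S')-\frac{|S'|}{|S|}\Phi(S).$$
If $|S|$ is even, $\Xi_S$ is the signed sum produced by the walk. If $|S|$ is odd, it is that sum plus $\frac12(\Phi(i_0)-\Phi(S)/|S|)$, where $i_0$ is the random element of step 2. Apply the guarantee of the walk conditionally on $i_0$, and then Hoeffding's lemma to $i_0$. Conditionally on all earlier splits, this gives
$$\mathbb E\exp\langle\zeta,\Xi_S\rangle\le e^{(20+1/8)\|\zeta\|^2}.$$

Let $E^S_t$ denote the prefix error of $\Phi$ within the ordered block $S$, centered at the mean over $S$. Direct substitution gives
$$E_t^S=\begin{cases}E_t^{S'}+\dfrac t{|S'|}\,\Xi_S,&t\le|S'|,\\[2ex] E^{S''}_{t-|S'|}+\Big(1-\dfrac{t-|S'|}{|S''|}\Big)\Xi_S,&t>|S'|.\end{cases}$$
Block sizes are deterministic. So for $t\le n$, the vector $E_t(\Phi)$ is a sum of at most $J$ terms $\Xi_S$ along a fixed branch of the hierarchy, with fixed coefficients in $[0,1]$. Taking conditional expectations from the bottom of the branch upward proves the claim. ∎

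### A.2 There are few cells

Put
$$\Delta_j=\det(I+16\cdot4^jA),\qquad\Gamma_j=2^j\Delta_j^3 .$$
Since $\operatorname{tr}A\le1$, we have $\Delta_j\le e^{16\cdot4^j}$ and $\Gamma_j\le e^{49\cdot4^j}$.

**Lemma 3.** *The number $n_j$ of level-$j$ cells is at most $|Y|\Delta_j^2$.*

*Proof.* Since $\Delta_{j-1}\le\Delta_j$, it suffices to show that each class has at most $\Delta_j$ centers at level $j$.

Let $\tau=2^{-j}/4$, and let $H$ be the span of the eigenvectors with $\lambda_l>\tau^2$. For distinct centers $x,x'$ of one class, the vector $A^{1/2}(x-x')$ has norm greater than $4\tau$. Its component orthogonal to $H$ has norm at most $2\tau$. Its projection onto $H$ therefore has norm greater than $2\tau$. If $H=\{0\}$, this shows that there is at most one center.

Otherwise, the balls of radius $\tau$ in $H$ around the projected points $A^{1/2}x$ are disjoint. The projected points lie in the ellipsoid with semi-axes $\sqrt{\lambda_l}>\tau$, so the balls lie in twice that ellipsoid. Comparing volumes bounds the number of centers by
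$$\prod_{\lambda_l>\tau^2}\frac{2\sqrt{\lambda_l}}\tau\le\prod_l\Big(1+\frac{\lambda_l}{\tau^2}\Big)=\Delta_j .\qquad∎$$

### A.3 One event controls all piecewise power series

At level $j$, put $\mu_l=4^j\lambda_l/(1+4^j\lambda_l)$. Summing geometric series gives
$$\sum_\alpha\mu^\alpha=\prod_l(1-\mu_l)^{-1}=\det(I+4^jA)\le\Delta_j .$$
For a level-$j$ cell $Z$, define
$$\mathcal S_Z(t,q)=\sum_\alpha\mu^\alpha\,E_t(q\psi_{Z,\alpha})^2 .$$

For $q\in Q$, the function $q\psi_{Z,\alpha}$ equals $\langle\zeta,\Phi(\cdot)\rangle$ for some $\zeta$ with $\|\zeta\|^2\le2^{j+3}$. By Lemma 2, the variable $\xi=E_t(q\psi_{Z,\alpha})$ satisfies $\mathbb Ee^{s\xi}\le e^{s^2\nu_j/2}$ for all real $s$, where $\nu_j=336J2^j$. Averaging this over a Gaussian $s$ of variance $1/(2\nu_j)$ gives $\mathbb Ee^{\xi^2/(4\nu_j)}\le\sqrt2$.

The weights $\mu^\alpha$, summed over all level-$j$ cells and all $\alpha$, total at most $|Y|\Delta_j^3$. Jensen's inequality therefore yields
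$$\mathbb E\exp\Big(\frac{\sum_Z\mathcal S_Z(t,q)}{4\nu_j|Y|\Delta_j^3}\Big)\le\sqrt2 .$$
Apply Markov's inequality and a union bound over the at most $n(N+1)(J+1)$ triples $(t,q,j)$. With probability at least $1-\delta$,
$$\sum_{Z\text{ of level }j}\mathcal S_Z(t,q)\le C\,2^j|Y|\Delta_j^3\log^2(N/\delta)\qquad\text{for all }t,q,j. \tag{4}$$
This event does not involve any model. The rest of the proof is deterministic and assumes (4).

**Lemma 4.** *Let $\|W\|_A\le R$, let $j\le J$, and put $h_j=4R\,2^{-j}$. Suppose that on each level-$j$ cell $Z$,*
$$f(i)=\sum_{m\ge0}P_{Z,m}\big[(Wx_i-Wc_j(i))^{\otimes m}\big],\qquad\sum_{m\ge0}h_j^m\|P_{Z,m}\|\le\beta,$$
*where $P_{Z,m}$ is a real symmetric $m$-linear form. Then $|E_t(qf)|\le C\beta\Gamma_j\Lambda$ for all $t$ and $q\in Q$.*

*Proof.* Write $W=BA^{1/2}$ with $\|B\|_F\le R$, and let $w_l$ be the columns of $B/R$. Then $\sum_l\|w_l\|^2\le1$, and the definition of $v_j$ gives
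$$Wx_i-Wc_j(i)=h_j\sum_l\sqrt{\mu_l}\;v_j(i)_l\;w_l .$$
Let $P[w^\alpha]$ denote the form $P$ evaluated on $\alpha_l$ copies of each $w_l$. The degree-$m$ term of $f$ on $Z$, extended by zero outside $Z$, is
$$h_j^m\sum_{|\alpha|=m}\sqrt{\frac{m!}{\alpha!}}\;P_{Z,m}[w^\alpha]\;\mu^{\alpha/2}\,\psi_{Z,\alpha}.$$
Moreover,
$$\sum_{|\alpha|=m}\frac{m!}{\alpha!}P_{Z,m}[w^\alpha]^2\le\|P_{Z,m}\|^2\Big(\sum_l\|w_l\|^2\Big)^m\le\|P_{Z,m}\|^2 .$$
By Cauchy–Schwarz, this term contributes at most $h_j^m\|P_{Z,m}\|\sqrt{\mathcal S_Z(t,q)}$ to $|E_t(qf)|$. Summing over $m$ and $Z$ gives
$$|E_t(qf)|\le\beta\sum_Z\sqrt{\mathcal S_Z(t,q)}\le\beta\Big(n_j\sum_Z\mathcal S_Z(t,q)\Big)^{1/2}.$$
Lemma 3 and (4) finish the proof. ∎

### A.4 Taylor expansion

By testing against unit vectors, we may assume that $\phi$ is real-valued. Write $a_j=Wc_j(i)$, so that $\|Wx_i-a_j\|\le R2^{-j}\le h_j$. Centers are data points, so all segments used below lie in the set where $\phi$ is regular.

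**The case $\sigma=1$.** Let $j\ge0$ be the least integer with $h_j\le\rho/2$. Then $2^j\le\max(1,16R/\rho)$.

If $j\le J$, the Taylor series of $\phi(\cdot\,;y_i)$ at $a_j$ converges to $\phi(Wx_i;y_i)$, because its remainder of order $m$ is at most $M2^{-m}$. Its coefficients depend only on the cell and satisfy Lemma 4 with $\beta=2M$.

If $j>J$, we use the trivial bound $2Mn\le2M\,2^j$.

In both cases the error is at most $CM\Gamma_j\Lambda$. This proves (2) with $K_1(r)\le e^{C(1+r^2)}$.

**The case $1<\sigma<3/2$.** Put $m_{-1}=0$ and
$$m_j=\Big\lfloor\Big(\frac\rho{4h_j}\Big)^{1/(\sigma-1)}\Big\rfloor\qquad(j\ge0).$$
This sequence is nondecreasing. Since $m!\le m^m$, regularity gives
$$\frac{h_j^m\|D^m\phi\|}{m!}\le M4^{-m}\qquad\text{for }0\le m\le m_j. \tag{5}$$

Let $\mathcal T_j$ be the sum of the Taylor terms of $\phi(\cdot\,;y_i)$ at $a_j$ of degree less than $m_j$, and let $\mathcal T_{-1}=0$. On a level-$j$ cell, $\mathcal T_j-\mathcal T_{j-1}$ is a single polynomial of degree less than $m_j$. Its coefficients at $a_j$ are
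$$P_m=\frac{D^m(\phi-\mathcal T_{j-1})(a_j)}{m!},\qquad m<m_j .$$

Write $m'=m_{j-1}$. For $m\ge m'$, we have $D^m\mathcal T_{j-1}=0$, so (5) gives $h_j^m\|P_m\|\le M4^{-m}$.

For $m<m'$, apply Taylor's theorem to $D^m\phi$ at $a_{j-1}$. Since $\|a_j-a_{j-1}\|\le3R\,2^{-j}\le h_j$, inequality (5) gives
$$h_j^m\|P_m\|\le\frac{h_j^{m'}\sup\|D^{m'}\phi\|}{m!\,(m'-m)!}\le\binom{m'}mM4^{-m'} .$$
Summing the two cases,
$$\sum_mh_j^m\|P_m\|\le M2^{-m'}+\tfrac43M4^{-m'}\le3M\,2^{-m_{j-1}} .$$

Now decompose
$$\phi=\sum_{j=0}^J(\mathcal T_j-\mathcal T_{j-1})+(\phi-\mathcal T_J),$$
and apply Lemma 4 to each term of the sum. By (5), the last term is at most $M4^{-m_J}$ in absolute value at every $Wx_i$. It therefore contributes at most $2nM4^{-m_J}\le2M\Gamma_{J+1}2^{-m_J}$. This proves (2) with
$$K_\sigma(r)=C\sum_{j\ge0}e^{49\cdot4^j}\,2^{-m_{j-1}},\qquad m_j=\Big\lfloor\Big(\frac{2^j}{16r}\Big)^{1/(\sigma-1)}\Big\rfloor .$$
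The series is nondecreasing in $r$. It converges because $1/(\sigma-1)>2$. ∎

## B PROOF OF THEOREM 2

Let $\Omega$ be the convex set in the statement, and put $F_s(\theta)=E_{bs}(i\mapsto g_i(\theta))/b$. Then $F_0=0$ and $g_{I_s}-\bar g=F_{s+1}-F_s$.

By Lemma 1, $\|\bar W_s\|_A\le R_0+\sqrt2\,GT$ for $s\le t$. Hence (3) gives
$$\|F_{s'}(\bar\theta_s)\|_X\le D/b\qquad\text{for all }s'\text{ and all }s\le t. \tag{6}$$

**Variation along the trajectory.** We claim that for $1\le s\le t$,
$$\|F_s(\bar\theta_s)-F_s(\bar\theta_{s-1})\|_X\le\eta_{s-1}LD/b. \tag{7}$$
Let $(W',u')=\bar g(\bar\theta_{s-1})/L$. This vector has norm at most $\rho$, and $\|W'\|_A\le\sqrt2\rho$ by Lemma 1. Let $(W,u)$ lie on the segment between $\bar\theta_{s-1}$ and $\bar\theta_s$. The derivative of $g_i$ at $(W,u)$ in direction $(W',u')$ is $U_i^*\tilde\phi(Wx_i,W'x_i;y_i)$, where
$$\tilde\phi(a,a';y)=\nabla^2\ell(a,u;y)\,(a',u').$$

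Consider the convex set where $(a,u)\in\Omega$ and $\|(a',u')\|\le\rho$. On this set, the product rule gives
$$\|D^m\tilde\phi\|\le G\big((m+1)!\big)^\sigma\rho^{-m}+mG(m!)^\sigma\rho^{-m}\le G(m!)^\sigma(4/\rho)^m,$$
because $(m+1)^{3/2}+m\le4^m$. So $\tilde\phi$ is $(\sigma,G,\rho/4)$-regular there.

The matrix obtained by stacking $W$ and $W'$ has $A$-norm at most $R$. By (3), the derivative of $F_s$ in direction $(W',u')$ has seminorm at most $D/b$. Since $\bar\theta_s-\bar\theta_{s-1}=-\eta_{s-1}L\,(W',u')$, integrating along the segment proves (7).

**Accumulated noise.** For $1\le t'\le t$, let
$$z_{t'}=\sum_{s<t'}\eta_s\big(g_{I_s}(\bar\theta_s)-\bar g(\bar\theta_s)\big).$$
Summation by parts gives
$$z_{t'}=\eta_{t'-1}F_{t'}(\bar\theta_{t'-1})+\sum_{s=1}^{t'-1}\Big[(\eta_{s-1}-\eta_s)F_s(\bar\theta_s)+\eta_{s-1}\big(F_s(\bar\theta_{s-1})-F_s(\bar\theta_s)\big)\Big].$$
By (6), (7) and the monotonicity of the steps,
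$$\|z_{t'}\|_X\le\varepsilon:=(1+LT)D\eta_0/b .$$

**Comparison.** The errors $e_s=\theta_s-\bar\theta_s$ satisfy
$$e_{t'}=-z_{t'}-\sum_{s<t'}\eta_s\big(g_{I_s}(\theta_s)-g_{I_s}(\bar\theta_s)\big).$$
If $\|e_s\|_X\le\rho$, then every $U_i\theta_s$ lies in $\Omega$, where $\nabla\ell$ is $L$-Lipschitz. In that case $\|g_{I_s}(\theta_s)-g_{I_s}(\bar\theta_s)\|_X\le L\|e_s\|_X$. Since $e_0=0$, induction on $t'$ gives
$$\|e_{t'}\|_X\le\varepsilon\prod_{s<t'}(1+L\eta_s)\le\varepsilon e^{LT}\le\rho,$$
where the last inequality is the hypothesis and keeps the induction valid. ∎

## C PROOF OF THEOREM 3

Optimality gives $\lambda\theta^*=-\bar g(\theta^*)$, so $\|W^*\|_A\le2G/\lambda$ by Lemma 1. Put $\xi_t=g_{I_t}(\theta^*)-\bar g(\theta^*)$. By (3), every sum of consecutive terms $\xi_t$ has seminorm at most $2D/b$.

Define $z_0=0$ and $z_{t+1}=(1-\eta_t\lambda)z_t-\eta_t\xi_t$. Let $\beta_t=(t+t_0-1)(t+t_0-2)>0$. Then
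$$\beta_{t+1}(1-\eta_t\lambda)=\beta_t,\qquad\beta_{t+1}\eta_t=\frac{2(t+t_0-1)}\lambda .$$
Consequently,
$$\beta_tz_t=-\frac2\lambda\sum_{s<t}(s+t_0-1)\,\xi_s .$$
The weights are positive and increasing, and the largest is $t+t_0-2$. Summation by parts therefore gives
$$\|z_t\|_X\le\frac{4D}{\lambda b\,(t+t_0-1)} . \tag{8}$$

Let $e_t=\theta_t-\theta^*-z_t$. The update rule becomes
$$e_{t+1}=\Big[(1-\eta_t\lambda)e_t-\eta_t\big(g_{I_t}(\theta^*+e_t)-g_{I_t}(\theta^*)\big)\Big]-\eta_t\big(g_{I_t}(\theta^*+e_t+z_t)-g_{I_t}(\theta^*+e_t)\big).$$

The bracket is the difference of two gradient steps on a $\lambda$-strongly convex, $(L+\lambda)$-smooth function. Since $\eta_t\le1/(L+\lambda)$, its Euclidean norm is at most $(1-\eta_t\lambda)\|e_t\|$.

The last term has Euclidean norm at most $\eta_tL\|z_t\|_X$, because $g_i$ depends on its argument only through $U_i$.

Multiplying by $\beta_{t+1}$ and using (8),
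$$\beta_{t+1}\|e_{t+1}\|\le\beta_t\|e_t\|+\frac{8LD}{\lambda^2b}.$$
Now $\beta_0/\beta_t\le(t_0/(t+t_0))^2$ and $t/\beta_t\le1/t$. Hence
$$\|\theta_t-\theta^*\|_X\le\|e_t\|+\|z_t\|_X\le\Big(\frac{t_0}{t+t_0}\Big)^2\|\theta_0-\theta^*\|+\Big(4+\frac{8L}\lambda\Big)\frac D{\lambda bt}.$$
Finally, $4+8L/\lambda\le4t_0$. ∎

## D PROOF OF THEOREM 4

Consider the cube points $x=s/\sqrt d$ with $s\in\{\pm1\}^d$. For a nonempty set $S\subseteq\{1,\dots,d\}$, put
$$\chi_S(x)=\prod_{l\in S}s_l,\qquad w_S=\frac{\mathbf 1_S}d,\qquad\omega=\frac\pi2d^{3/2}.$$
The parity $\chi_S$ has mean zero on the cube. It is also a plane wave there:
$$\cos\Big(\omega\langle w_S,x\rangle-\frac\pi2|S|\Big)=\cos\Big(\frac\pi2\sum_{l\in S}(s_l-1)\Big)=\chi_S(x). \tag{9}$$

Let $H$ contain exactly half of the cube points, with real weights $\eta_x$. By Parseval's identity, the sum of $(\sum_{x\in H}\eta_x\chi_S(x))^2$ over all $S$, including the empty set, is $2^d\sum_H\eta_x^2$. By Cauchy–Schwarz, the empty set contributes at most half of this. So some nonempty $S$ has
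$$\Big(\sum_{x\in H}\eta_x\chi_S(x)\Big)^2\ge\frac12\sum_{x\in H}\eta_x^2. \tag{10}$$

We also use the inequality
$$z^m\le(m!)^\sigma\exp(\sigma z^{1/\sigma})\qquad(z\ge0), \tag{11}$$
which follows by raising $(z^{1/\sigma})^m/m!\le\exp(z^{1/\sigma})$ to the power $\sigma$.

**Parts (a) and (b).** Take the cube as the data set, so that $n=2^d$ and $A=I/d$. For $r>0$, the row vector $W=rw_S^\top$ has $\|W\|_A\le r$. By (11), the function
$$\phi(a)=e^{-\sigma(\omega/r)^{1/\sigma}}\cos\Big(\frac{\omega a}r-\frac\pi2|S|\Big)$$
is $(\sigma,1,1)$-regular. Apply (10) with unit weights to the first half of any order. By (9), some $S$ gives
$$|E_{n/2}(i\mapsto\phi(Wx_i))|\ge\frac{\sqrt n}2\,e^{-\sigma(\omega/r)^{1/\sigma}}. \tag{12}$$

For $r=1$ and $\sigma>3/2$, the exponent in (12) has size $O(d^{3/(2\sigma)})=o(\log n)$. This proves (a).

For $\sigma=1$, take $d=\lfloor r^2/100\rfloor$. Then $\omega/r\le\pi d/20$, so the right side of (12) is at least $\frac12e^{0.18d}$. With $N=n$ and $\delta=1/2$ we have $\Lambda=O(d)$. This proves (b).

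**Part (c).** Let $d$ be a power of two. Take the cube points with label $0$, and add $2^d/d$ copies of the $l$-th standard basis vector with label $l$, for each $l=1,\dots,d$. Then $n=2^{d+1}$ and $\Sigma=I/d$. The model has a one-row first layer $w$ and one further scalar parameter $u$. Put
$$\varepsilon=(2\omega)^{-2}e^{-\sigma(2\omega)^{1/\sigma}},\qquad p(a,u)=\varepsilon\sin(u)\cos\Big(\omega a-\frac\pi2|S|\Big).$$
Since $\sigma>3/2$, we have $\varepsilon=n^{-o(1)}$. Define the losses
$$\ell(a,u;0)=\frac{a^2+u^2}2+p(a,u),\qquad\ell(a,u;l)=\frac{a^2+u^2}2-2\Big(1+\frac1d\Big)\mathbf 1[l\in S]\,a .$$

The function $p$ is an average of two plane waves with amplitude $\varepsilon$ and frequency at most $2\omega$. Therefore $\|D^mp\|\le\varepsilon(2\omega)^m$, and in particular $\|D^2p\|\le1$. Thus every loss is convex with $2$-Lipschitz gradient. By (11), $\nabla\ell$ is $(\sigma,5,1)$-regular on the unit disc.

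For $\lambda=1$, the minimizer is $\theta^*=(w_S,0)$. Indeed, at $u=0$ the gradient of the regularized objective in $w$ is $(1+1/d)(w-w_S)$. At $\theta^*$, its derivative in $u$ is $\varepsilon/2$ times the mean of $\chi_S$ on the cube, which is zero. We have $\|\theta^*\|\le1$, so all points $U_i\theta^*$ lie in the unit disc, as required.

Now fix any order. The steps are $\eta_t=2/(t+6)$, so $1/(2n)\le\eta_t\le2/n$ for $n\le t<2n$. Let $x^{(t)}$ be the input read at step $t$. Choose $t_1\le2n$ so that exactly half of the cube points are read during steps $n,\dots,t_1-1$. Let $H$ be the set of steps at which these $n/4$ points are read. The set $H$ and the inputs $x^{(t)}$ do not depend on $S$. By (10), we can choose $S$ with
$$\Big|\sum_{t\in H}\eta_t\chi_S(x^{(t)})\Big|\ge\frac1{\sqrt{32n}} . \tag{13}$$

Let $\gamma=\max_{n\le t\le2n}\|\theta_t-\theta^*\|_X$. For $n\le t<t_1$, the update of $u$ is
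$$u_{t+1}=u_t-\eta_t\Big(2u_t+\mathbf 1[t\in H]\;\partial_up\big(\langle w_t,x^{(t)}\rangle,u_t\big)\Big).$$
Here $|u_t|\le\gamma$. Since $\partial_up$ is $1$-Lipschitz, (9) shows that its value at a step $t\in H$ is within $\gamma$ of $\varepsilon\chi_S(x^{(t)})$. Sum the updates over $n\le t<t_1$ and use $\sum_t\eta_t\le2$. This gives
$$\varepsilon\Big|\sum_{t\in H}\eta_t\chi_S(x^{(t)})\Big|\le2\gamma+3\gamma\sum_{t=n}^{t_1-1}\eta_t\le8\gamma .$$
Together with (13), we obtain $\gamma\ge\varepsilon/(46\sqrt n)=n^{-1/2-o(1)}$, for every initialization. ∎
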